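# The golden ratio limit of hot deck imputation in adaptive density estimation for missing censored lifetimes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hot deck imputation replaces missing lifetimes by copies of observed ones. How much may be missing before an adaptive density estimator, applied to the completed sample, fails? Let right censored lifetimes be missing at random, let $w$ be the probability that an uncensored lifetime is available, and average the estimates from a fixed number $m$ of imputations. We show that the series estimator used by Efromovich and Fuksman, with a search range wide enough for a Sobolev class of order $\alpha>1/2$, is rate optimal in probability if and only if $w>(\sqrt5-1)/2$. Above this limit, and without its thresholding step, its worst-case efficiency relative to weighting is $(w^2+w-1)^{1/(2\alpha+1)}/(1+w(1-w)/m)$. The limit is not peculiar to this estimator. Suppose that times are recorded on a grid of at most $n^{1-\gamma}$ points, $\gamma>0$, with censoring spread over the grid. Then, below the limit, the optimal rate is lost by every estimator that is never asymptotically worse than the unshrunk series estimate on complete data. We find the least possible loss exactly and show that a James–Stein rule attains it.

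*Keywords:* Adaptation, Hot deck, Integrated squared error, Minimal penalty, Multiple imputation, Survival analysis.

## 1. Introduction

Our topic is estimation of the density of a lifetime $T$ from right censored data whose gaps were filled by hot deck imputation. An adaptive estimator chooses its smoothing by comparing empirical Fourier coefficients with their estimated noise, and it counts copies as independent observations. We ask what share of the lifetimes may be imputed before this choice goes wrong, and whether a better estimator can tolerate more. The first subsection reviews the literature and the second describes the problem.

### 1.1. Review of known results

Efromovich and Fuksman (2024) found the sharp minimax constant for density estimation from missing censored lifetimes. They then compared imputation methods by simulation. The adaptive E-estimator of Efromovich (2018) was applied to completed samples, and its weighted version, which needs no imputation, served as the benchmark. Multiple hot deck was their recommendation when the censoring indicators are known. Their theorems do not cover imputed data, and their simulations of missing completely at random have $w\ge0.7$.

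Kernel estimates from incomplete data go back to Titterington and Mill (1983). Recent rates for density estimation under missing at random, in Chérief-Abdellatif and Näf (2026) and Zou et al. (2026), concern likelihood methods that use the incomplete data directly. An, Dagdoug and Haziza (2026) study model selection that precedes imputation. Here selection follows it.

Two classical facts are closest to our first results.

- Hot deck inflates the variance of a sample mean by a known factor, which the usual variance formula misses. See Kalton and Kish (1984), Rao and Shao (1992), and Andridge and Little (2010).
- Data-driven smoothing collapses when the noise is underestimated enough. Silverman (1986, Section 3.4.3) showed this for cross-validation with many ties, and Hart (1991) for correlated errors. Birgé and Massart (2007) found the minimal penalty in Gaussian model selection, and Lerasle, Magalhães and Reynaud-Bouret (2016) treat densities.

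Combining these facts suggests where the E-estimator should break down. It does not give the exact risk of single and multiple imputation, and it says nothing about other estimators. To my knowledge both questions are answered here for the first time.

The lower bound for arbitrary estimators builds on two older ideas. Bartlett (1964) observed that clustering can be indistinguishable from a random intensity. Matching moments of Poisson mixtures is a standard device for lower bounds, see Wu and Yang (2016).

### 1.2. Considered models, terminology and notations

Let $C$ be the censoring time, $V:=\min(T,C)$, $\Delta:=I(T\le C)$ and $S^C(t):=\mathbb P(C\ge t)$. We have a sample of size $n$ from $(AV,\Delta,A)$, where the availability $A$ is Bernoulli and
$$\mathbb P(A=1\mid V,\Delta=\delta)=w(\delta)\in(0,1),\qquad w:=w(1).$$
The *hot deck* replaces each missing $V$ by an independent uniform draw from the available lifetimes, called donors, with the same $\Delta$. Multiple imputation repeats this $m$ times and averages the density estimates. The numbers $m$, $w(0)$ and $w(1)$ are fixed.

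The density $f$ of $T$ is estimated on $[0,1]$ and is taken with respect to a measure $\lambda$. Two time scales are considered.

- In *continuous time*, $\lambda$ is Lebesgue measure.
- On a *grid*, $\lambda$ is the uniform distribution on $t_k:=(k-1/2)/M$, $k=1,\dots,M=M_n$. Here $T\in\{t_k\}\cup(1,\infty)$ and $C\in\{t_k\}\cup\{1\}$, so follow-up ends at time 1.

Put $\varphi_0:=1$ and $\varphi_j(t):=\sqrt2\cos(\pi jt)$ on $[0,1]$, and let these functions vanish for $t>1$. They form an orthonormal basis of $L_2(\lambda)$, with $j<M$ on a grid. Set
$$\theta_j:=\int f\varphi_j\,d\lambda,\qquad d:=\int \frac{f}{S^C}\,d\lambda,\qquad v:=\frac dn,\qquad p:=\mathbb P(\Delta=1).$$
The integrated squared error (ISE) is the squared $L_2(\lambda)$ distance to $f$. The model may change with $n$, so a statement about every sequence of models is a uniform statement. Generic positive constants are denoted by $B$, and $|\cdot|$ is the Euclidean norm.

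Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2. Theory

We first study the E-estimator, on either time scale, and then arbitrary estimators on a grid.

### 2.1. The E-estimator

**Assumption 1.** *The lifetimes $T$ and $C$ are independent. For a fixed $D>2$ we have $1/D\le f\le D$, $\mathbb P(T>1)\ge1/D$, $S^C(1)\ge1/D$ and $\mathbb P(\Delta=0)\ge1/D^2$.*

Denote this class of models by $\mathcal M(D)$. Fix $\alpha>1/2$ and $Q>0$. A *Sobolev sequence* is a sequence of models in $\mathcal M(D)$ with $\sum_{j\ge1}(\pi j)^{2\alpha}\theta_j^2\le Q$. An estimator is *rate optimal* if its ISE is $O_P(n^{-2\alpha/(2\alpha+1)})$ along every Sobolev sequence.

The $i$th imputation is described by the number $K_{il}$ of times that the available observation $l$ occurs in the completed sample. Noninteger weights are also allowed, so that weighting is covered.

**Assumption 2.** *The weights $K_{il}\ge0$ satisfy $\sum_lK_{il}=n$. Given all $(\Delta_l,A_l)$, they are independent of the lifetimes. Further, $\max_lK_{il}=O_P(\log n)$, $\sum_lK_{il}^2=O_P(n)$, and*
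$$\frac1n\sum_{\Delta_l=1}K_{il}=p+O_P(n^{-1/2}),\qquad \frac1{np}\sum_{\Delta_l=1}K_{il}K_{i'l}\xrightarrow{P}\tau_{ii'},$$
*where $\tau_{ii}=\tau$ and $\tau_{ii'}=1/w$ for $i\ne i'$.*

Put $\tau_m:=\tau/m+(1-1/m)/w$, the average of all $\tau_{ii'}$. The hot deck satisfies Assumption 2 with
$$\tau=\frac1w+1-w,\qquad \tau_m=\frac1w+\frac{1-w}m. \tag{1}$$
The approximate Bayesian bootstrap of Rubin and Schenker (1986) has $\tau=2/w-1$. Drawing donors without replacement gives $\tau=3-2w$ when $w>1/2$. Under missingness the Cauchy–Schwarz inequality always yields $\tau\ge1/w$. Complete data correspond to $K_{1l}\equiv1$ and $m=\tau=1$.

**Assumption 3.** *The largest frequency $J_n$ satisfies $J_n/n^{1/(2\alpha+1)}\to\infty$ and $J_n\le n^{1-\gamma}$ for some $\gamma>0$. On a grid, $J_n<M$.*

**Algorithm.** Let $\tilde F_{i\delta}$ be the empirical version of $F_\delta(t):=\mathbb P(V\le t,\Delta=\delta)$ in the $i$th completed sample, and let $\tilde S_i^C$ be the product-limit estimate of $S^C$. Calculate
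$$\tilde\theta_{ij}:=\int\frac{\varphi_j}{\tilde S^C_i}\,d\tilde F_{i1},\qquad \tilde\sigma^2_{ij}:=\frac1n\Big[\int\Big(\frac{\varphi_j}{\tilde S^C_i}\Big)^2d\tilde F_{i1}-\tilde\theta_{ij}^2\Big],$$
$$\hat J_i:=\operatorname*{argmin}_{0\le J\le J_n}\sum_{j=1}^J(c\tilde\sigma_{ij}^2-\tilde\theta_{ij}^2),\qquad \tilde f:=\frac1m\sum_{i=1}^m\sum_{j=0}^{\hat J_i}\tilde\theta_{ij}I(\tilde\theta_{ij}^2>c_{TH}\tilde\sigma_{ij}^2)\varphi_j. \tag{2}$$

The E-estimator has $c=2$. We omit its final projection onto nonnegative functions. Its small-sample version uses a logarithmic $J_n$, which cannot attain Sobolev rates, hence Assumption 3.

The *Benchmark* weights each donor by the inverse of the available fraction in its stratum, and uses the empirical variances of the weighted summands. To the order that matters below, it is the case $m=1$, $\tau=\tau_1=1/w$, $c=2/w$.

Set
$$\rho_n:=[(2\alpha+1)Q]^{1/(2\alpha+1)}(v/\pi)^{2\alpha/(2\alpha+1)}.$$
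We say that the *worst-case ISE* is $\Gamma\rho_n$ if $\mathrm{ISE}\le(\Gamma+o_P(1))\rho_n$ along every Sobolev sequence, with equality along one of them.

**Theorem 1.** *Let Assumptions 1–3 hold and $c>\tau$. Then $\tilde f$ is rate optimal for every $c_{TH}\ge0$. If $c_{TH}=0$, its worst-case ISE is*
$$\frac{\max(\tau_m,\;c-\tau)}{(c-\tau)^{1/(2\alpha+1)}}\,\rho_n. \tag{3}$$

For the opposite case, let $(Z_1,\dots,Z_m)$ be centered normal with covariances $\tau_{ii'}$, and put
$$\psi(x):=xI(x^2>c_{TH}),\qquad r(u):=\mathbb E\Big[\frac1m\sum_i\psi(u+Z_i)-u\Big]^2.$$

**Theorem 2.** *Let Assumptions 1–3 hold and $c_{TH}\ge0$.*

*(i) If $c<\tau$, then $\hat J_i/J_n\to1$ in probability, and along every Sobolev sequence*
$$\mathrm{ISE}(\tilde f)=(r(0)+o_P(1))\,vJ_n.$$
*The constant $r(0)$ is bounded away from zero uniformly in $m$. It equals $\tau_m$ if $c_{TH}=0$.*

*(ii) If $c=\tau$, then $\tilde f$ is not rate optimal.*

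For the hot deck, (1) gives $w(2-\tau)=w^2+w-1$. This yields the following.

**Corollary 1.** *Under Assumptions 1 and 3, the E-estimator after $m$ hot deck imputations is rate optimal if and only if*
$$w>w^*:=(\sqrt5-1)/2=0.618\ldots$$
*If $w>w^*$ and $c_{TH}=0$, the worst-case ISE of the Benchmark divided by that of the imputation estimator is*
$$\frac{(w^2+w-1)^{1/(2\alpha+1)}}{1+w(1-w)/m}. \tag{4}$$

**Table 1.** Values of the efficiency (4).

| $\alpha$ | $m$ | $w=0.95$ | $0.90$ | $0.80$ | $0.70$ | $0.65$ | $0.62$ |
|---|---|---|---|---|---|---|---|
| 1 | 1 | 0.91 | 0.82 | 0.66 | 0.48 | 0.34 | 0.13 |
| 1 | 5 | 0.94 | 0.88 | 0.74 | 0.55 | 0.40 | 0.16 |
| 2 | 1 | 0.92 | 0.86 | 0.73 | 0.59 | 0.48 | 0.27 |
| 2 | 5 | 0.96 | 0.92 | 0.82 | 0.69 | 0.57 | 0.32 |

The denominator of (4) is the familiar imputation variance, which repetition removes. The numerator is the cost of a wrong cutoff, which repetition leaves unchanged. Neither $w(0)$ nor the censoring distribution affects the limit $w^*$.

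The efficiency (4) is lower for rougher classes. This reverses the ordering in the small-sample experiments of Efromovich and Fuksman (2024), which used thresholding and a logarithmic $J_n$.

The limit is $2/3$ for the approximate Bayesian bootstrap and $1/2$ for donors drawn without replacement. With $c=2$, no scheme satisfying Assumption 2 works for $w\le1/2$. A statistician who knows the scheme and $w$ can instead take $c=\tau+\tau_m$, which minimizes (3).

### 2.2. Arbitrary estimators

In continuous time, exact ties reveal the copies, and an estimator can simply delete them. Recorded lifetimes, however, are usually rounded to days or months. We now show that even a very fine grid hides the copies, and we calculate the consequences.

**Assumption 4.** *Time is on a grid with $M\le n^{1-\gamma}$, and the underlying model has $\mathbb P(C=t_k)\ge1/(DM)$ for all $k$. Imputation is by hot deck.*

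An estimator $\hat f$ is now any function of the cell counts of a sample. It may depend on $w$, but it is not told whether the sample was imputed. If $\hat\theta_j$ are its Fourier coefficients, put
$$\ell_n(\hat f):=\sum_{j=0}^{J_n}(\hat\theta_j-\theta_j)^2\le \mathrm{ISE}(\hat f).$$
On complete data, the unshrunk series estimate has $\ell_n=(1+o_P(1))vJ_n$. For $\kappa\ge1$, call $\hat f$ *$\kappa$-safe* if on complete data
$$\ell_n(\hat f)\le(\kappa+o_P(1))\,vJ_n\quad\text{along every sequence of models in }\mathcal M(2D).$$
Thus 1-safety asks only that smoothing do no harm to first order. Every series estimator that performs as well as the best cutoff $J\le J_n$ is 1-safe. Define
$$\omega_\kappa(s):=\frac1s\Big[s-1-\sqrt{1+(\kappa-1)s}\Big]_+,\qquad\text{so that}\qquad \omega_1(s)=\Big(1-\frac2s\Big)_+ .$$

**Theorem 3.** *Let Assumptions 1, 3 and 4 hold, let $\kappa\ge1$, and let $\tau,\tau_m$ be given by (1). Denote by $\bar f$ the average of $\hat f$ over $m$ completed samples.*

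*(i) For every $\kappa$-safe estimator $\hat f$,*
$$\ell_n(\bar f)\ge\big(\tau_m\,\omega_\kappa^2(\tau)-o_P(1)\big)\,vJ_n. \tag{5}$$

*(ii) Put $J_0:=\lceil n^{1/(2\alpha+1)}\rceil$. Let $\hat f$ keep the empirical coefficients with $j\le J_0$ and multiply those with $J_0<j\le J_n$ by $\omega_\kappa(\hat s)$, where $\hat s:=\sum\tilde\theta_j^2/\sum\tilde\sigma_j^2$ with sums over $J_0<j\le J_n$. This estimator is $\kappa$-safe, and along Sobolev sequences*
$$\mathrm{ISE}(\bar f)=\big(\tau_m\omega^2_\kappa(\tau)+o_P(1)\big)vJ_n.$$

For $\kappa=1$ the least loss is $\tau_m(1-2/\tau)_+^2vJ_n$. It is attained by the James–Stein rule with its constant doubled, the edge of the classical minimax range (Baranchik, 1970). Since $\tau_m\ge1/w$, increasing $m$ does not remove the loss.

Note that $\omega_\kappa(\tau)>0$ exactly when $\kappa<\tau-1=1/w-w$.

**Corollary 2.** *Let Assumptions 1, 3 and 4 hold and $\kappa\ge1$. If $\kappa<1/w-w$, no $\kappa$-safe estimator is rate optimal after $m$ imputations. If $\kappa>1/w-w$, the estimator (2) with $c=\kappa+1$ and $c_{TH}=0$ is $\kappa$-safe and rate optimal. In particular, a 1-safe rate optimal estimator exists for $w>w^*$ and does not exist for $w<w^*$.*

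Sharp adaptive estimators, such as the blockwise shrinkage of Efromovich (1985), are designed to match the best monotone linear filter; see also Cavalier and Tsybakov (2001). An estimator with that property tolerates no fixed share of imputation.

**Corollary 3.** *Let Assumptions 1, 3 and 4 hold. Suppose that on complete data, along every sequence in $\mathcal M(2D)$,*
$$\ell_n(\hat f)\le(1+o_P(1))\min_{1\ge h_0\ge h_1\ge\dots\ge0}\ \sum_{j=0}^{J_n}[h_j^2v+(1-h_j)^2\theta_j^2]+o_P(vJ_n).$$
*Then for every $w<1$, along Sobolev sequences, $\ell_n(\bar f)\ge(\tau_m(1-1/\tau)^2-o_P(1))vJ_n$.*

## 3. Proofs

**Verification of Assumption 2.** Consider a stratum with $N$ donors and $R$ missing lifetimes. Then
$$\sum_lK_{il}K_{i'l}=N+2R+R\,I(i=i')+\Pi,$$
where $\Pi$ counts ordered pairs of distinct draws, from imputations $i$ and $i'$, that select the same donor.

For the hot deck, the indicators for different unordered pairs are uncorrelated and have mean $1/N$. Hence $\Pi=R^2/N+o_P(n)$, and division by $N+R$ gives (1).

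For the approximate Bayesian bootstrap, condition on the bootstrap counts $W_{il}$. The same count gives $\sum_lW_{il}W_{i'l}/N\to1+I(i=i')$ in probability. The conditional variance of $\Pi$ is $O_P(n\log n)$, so the limit of $\Pi/n$ doubles when $i=i'$.

Without replacement and with $R\le N$, we have $\Pi=0$ for $i=i'$. Otherwise $\Pi$ is hypergeometric with mean $R^2/N$. If $R>N$, donors are reused in rounds and the weights stay bounded. In the first two schemes the bound on the largest weight follows from binomial tails.

**Stability of the product-limit formula.** We have $S^C(t)=\prod_{s<t}(1-dH(s))$, where
$$dH(s)=\frac{dF_0(s)}{1-F_0(s-)-F_1(s)}.$$
On $[0,1]$ the denominator is monotone and at least $D^{-2}$. Replace $(F_0,F_1)$ by another pair of subdistribution functions at uniform distance $\epsilon\le D^{-2}/4$. Integration by parts shows that $H$ moves by at most $B\epsilon$.

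By the Duhamel equation (Gill and Johansen, 1990), the change in $S^C(t)$ is an integral with respect to the change in $H$. Up to sign, the integrand is a product of two monotone functions with values in $[0,1]$. A second integration by parts gives
$$\sup_{t\le1}|\text{change in }S^C(t)|\le B\epsilon. \tag{6}$$

Put $\xi_{ij}:=\tilde\theta_{ij}-\theta_j$ and $b(J):=\sum_{J<j\le J_n}\theta_j^2$.

**Lemma 1.** *Let Assumptions 1–3 hold and $k_n\to\infty$. Uniformly in $0\le J\le J_n$,*
$$\sum_{j\le J}\xi_{ij}\xi_{i'j}=\tau_{ii'}vJ+o_P(1)\,v(J+k_n), \tag{7}$$
$$\sum_{J<j\le J_n}\theta_j\xi_{ij}=o_P(1)\,[b(J)+v(J+k_n)], \tag{8}$$
$$\sum_{j\le J}\tilde\sigma_{ij}^2=vJ+o_P(1)\,v(J+k_n). \tag{9}$$
*For a single nonrandom $J$, the sum in (8) is $O_P(\sqrt{vb(J)})$.*

**Proof.** Condition on the indicators and the weights. We may assume that $\sum_lK_{il}^2\le Bn$ and $\max_lK_{il}\le B\log n$. The uncensored donors $X_l$ are i.i.d., with $\lambda$-density $fS^C/p$ on $[0,1]$.

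The variables $U_{lj}:=\varphi_j(X_l)/S^C(X_l)-\theta_j/p$ are bounded and centered. Their covariance matrix $\Sigma$ has operator norm at most $B$, because $f/S^C$ is bounded. Also
$$p\Sigma_{jj}=d+e_j,\qquad \sum_je_j^2\le B.$$
This follows from $\varphi_j^2=1+\cos(2\pi jt)$ and Bessel's inequality. On a grid, each $\cos(2\pi jt)$ is zero or a multiple of a basis function, and no basis function occurs more than twice.

Write $\xi_{ij}=\zeta_{ij}+\eta_{ij}$, where $\zeta_{ij}:=n^{-1}\sum_{\Delta_l=1}K_{il}U_{lj}$ and
$$\eta_{ij}:=\Big(\frac1{np}\sum_{\Delta_l=1}K_{il}-1\Big)\theta_j+\int\varphi_j\Big(\frac1{\tilde S_i^C}-\frac1{S^C}\Big)d\tilde F_{i1}.$$
We first show that
$$\sum_{j\le J_n}\eta_{ij}^2=O_P(v). \tag{10}$$
The first term of $\eta_{ij}$ is covered by Assumption 2. For the second, symmetrization and Lévy's inequality give $\sup|\tilde F_{i\delta}-F_\delta|=O_P(n^{-1/2})$. By (6), $1/\tilde S^C_i-1/S^C$ is uniformly $O_P(n^{-1/2})$ on $[0,1]$. By duality it remains to show that $\int P^2d\tilde F_{i1}=O_P(1)$, uniformly over $P=\sum_{j\le J_n}x_j\varphi_j$ with $|x|=1$.

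We use the argument of Gallagher (1967). Split $[0,1]$ into $J_n$ equal intervals $I$. Then
$$\sum_I\sup_IP^2\le J_n\int_0^1P^2dt+2\int_0^1|PP'|\,dt\le(1+2\pi)J_n.$$
Each $\tilde F_{i1}(I)$ has mean at most $B/J_n$. By Bernstein's inequality it exceeds a larger multiple of $1/J_n$ with probability at most $\exp(-n/(BJ_n\log n))$. A union bound proves (10).

For (7), by polarization and (10) it suffices to treat $G_J:=\sum_{j\le J}\zeta_j^2$, where $\zeta$ is built from weights $K$ equal to $K_i$ or $K_i+K_{i'}$. Its mean is $n^{-2}p^{-1}\sum_lK_l^2\sum_{j\le J}(d+e_j)$, which has the required form. For $J\ge1$ its variance is at most
$$Bn^{-4}\Big[J^2\sum_lK_l^4+J\Big(\sum_lK_l^2\Big)^2\Big]\le Bv^2J.$$
By Chebyshev's inequality, a deviation of size $\epsilon v(J+k_n)$ has probability at most $B/(\epsilon^2(J+k_n))$. The sum of these bounds over perfect squares $J$ and $J=J_n$ tends to zero. Monotonicity of $G_J$ covers the other $J$.

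For (8), put $W_J:=\sum_{J<j\le J_n}\theta_j\zeta_{ij}$. The variable $\sum_{J<j\le J_n}\theta_jU_{lj}$ has variance at most $Bb(J)$, and its square is at most $BJ_nb(J)$. Hence $\mathbb EW_J^4\le Bv^2b^2(J)$, and
$$\mathbb P\big(|W_J|>\epsilon[b(J)+v(J+k_n)]\big)\le B\epsilon^{-4}(J+k_n)^{-2}.$$
The sum over $J$ tends to zero. By (10), the $\eta_{ij}$ contribute at most $O_P(1)\sqrt{vb(J)}$ uniformly in $J$. This proves (8) and the last assertion.

Finally, (6), Hoeffding's inequality and a union bound give, uniformly in $j\le J_n$,
$$n\tilde\sigma_{ij}^2=d+e_j'+o_P(1),\qquad \sum_je_j'^2\le B, \tag{11}$$
with nonrandom $e_j'$. This implies (9). For the variances used by the Benchmark, the same argument gives $d/w$ in place of $d$. Lemma 1 is proved.

**Proof of Theorem 1.** Put $a:=c-\tau$ and $\Phi(J):=avJ+b(J)$. Add to the criterion in (2) the quantity $\sum_{j=1}^{J_n}(\theta_j^2+2\theta_j\xi_{ij})$, which does not depend on $J$. By Lemma 1, for any sign of $a$, the criterion becomes
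$$\Phi(J)+o_P(1)\,[b(J)+v(J+k_n)] \tag{12}$$
uniformly in $J$. Take $k_n=\log n$. Since $a>0$,
$$\Phi(\hat J_i)\le(1+o_P(1))\min\Phi+o_P(vk_n).$$

Let $c_{TH}=0$. Expand the squared error of the average into inner products, and apply (7) and (8). This gives
$$\ell_n(\tilde f)=\frac1{m^2}\sum_{i,i'}\Big[\tau_{ii'}v\min(\hat J_i,\hat J_{i'})+b\big(\max(\hat J_i,\hat J_{i'})\big)\Big]+o_P(\min\Phi+vk_n). \tag{13}$$
The bracket is at most $\tau_{ii'}v\hat J_i+b(\hat J_i)$. Therefore
$$\ell_n(\tilde f)\le\big(\max(1,\tau_m/a)+o_P(1)\big)\min\Phi+o_P(vk_n). \tag{14}$$
No smoothness has been used so far.

For $u>0$ put $L_u:=u^{-1/(2\alpha+1)}\rho_n/v$, so that $Q(\pi L_u)^{-2\alpha}=uvL_u/(2\alpha+1)$. Let $\mathcal U$ have distribution function $(x/L_a)^{2\alpha}$ on $[0,L_a]$. Along a Sobolev sequence,
$$\min\Phi\le\mathbb E\Phi(\lfloor \mathcal U\rfloor)\le\frac{2\alpha}{2\alpha+1}avL_a+\sum_j\theta_j^2(j/L_a)^{2\alpha}\le avL_a.$$
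Also $\sum_{j>J_n}\theta_j^2=o(\rho_n)$. With (14), this proves the upper bound (3).

Thresholding changes the $i$th estimate by at most $c_{TH}\sum_{j\le\hat J_i}\tilde\sigma_{ij}^2=O_P(\rho_n)$ in squared norm. So rate optimality holds for every $c_{TH}$.

To attain (3), fix a censoring law with $C\le1$ and $S^C(1)\ge1/D$. Let $v_0$ be the value of $v$ for $f\equiv1/2$, and put
$$f_u:=\frac12+\sqrt{uv_0}\sum_{j=1}^{N_u}\varphi_j. \tag{15}$$
Here $N_u$ is the largest integer allowed by the Sobolev bound. Since $\alpha>1/2$, we have $f_u\to1/2$ uniformly. Thus (15) is a Sobolev sequence, $v/v_0\to1$ and $N_u/L_u\to1$.

Now $\Phi(J)=avJ+uv_0(N_u-J)_+$. There are two cases.

- If $u>a$, then $\hat J_i/N_u\to1$ in probability, and (13) gives $\mathrm{ISE}=(\tau_m+o_P(1))vL_u$.
- If $u<a$, then $\hat J_i/N_u\to0$ in probability, and $\mathrm{ISE}=(u+o_P(1))vL_u$.

Let $u\to a$ sufficiently slowly, from the side that gives the larger value. Theorem 1 is proved.

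**Lemma 2.** *Let Assumptions 1–3 hold, $J\le J_n$ and $J\to\infty$. Suppose that $\theta_j/\sqrt v\to u$ in probability when $j$ is uniform on $\{1,\dots,J\}$. Then*
$$\sum_{j=1}^J\Big[\frac1m\sum_i\tilde\theta_{ij}I(\tilde\theta_{ij}^2>c_{TH}\tilde\sigma_{ij}^2)-\theta_j\Big]^2=(r(u)+o_P(1))\,vJ.$$

**Proof.** Draw $j$ and $j'$ independently and uniformly. By (10), (11) and the bounds on $e_j$ and $\Sigma$, the quantities $e_j$, $\Sigma_{jj'}$, $\eta_{ij}/\sqrt v$ and $\tilde\sigma_{ij}^2/v-1$ tend to zero in probability.

Apply Lindeberg's theorem conditionally on the indices and weights. It shows that $(\xi_{ij}/\sqrt v)_{i\le m}$ and $(\xi_{ij'}/\sqrt v)_{i\le m}$ converge jointly to independent copies of $(Z_i)_{i\le m}$. Hence the empirical law of the $J$ vectors converges weakly, in probability, to the law of $(Z_i)$. By (7) its second moments also converge.

The $j$th summand divided by $v$ is a function of the normalized variables that is almost surely continuous under the limit law. It is bounded by $2v^{-1}\max_i(\xi_{ij}^2+c_{TH}\tilde\sigma_{ij}^2)$. Convergence of second moments and (11) give the required uniform integrability. Lemma 2 is proved.

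**Proof of Theorem 2.** Let $a<0$ and fix $\epsilon\in(0,1)$. At $J=J_n$ the criterion (12) equals $(a+o_P(1))vJ_n$. For $J\le(1-\epsilon)J_n$ it is at least $((1-\epsilon)a-o_P(1))vJ_n$. Hence $\hat J_i/J_n\to1$ in probability.

Along a Sobolev sequence, $\sum_{j>\epsilon'J_n}\theta_j^2=o(vJ_n)$ for every $\epsilon'>0$. So Lemma 2 applies with $u=0$ and $J=\lfloor(1-\epsilon)J_n\rfloor$. At any higher frequency the squared error of each imputation is at most $\xi_{ij}^2I(j\le J_n)+\theta_j^2$. By (7), these frequencies contribute at most $(\tau\epsilon+o_P(1))vJ_n$. Letting $\epsilon\to0$ gives the limit in (i).

Write $Z_i=Z_0+Z_i'$ with independent normal terms and $\operatorname{Var}Z_0=1/w$. Jensen's inequality gives $r(0)\ge\mathbb E[\mathbb E(\psi(Z_1)\mid Z_0)]^2$. This bound does not depend on $m$, and it is positive because $\mathbb E\psi(Z_1)Z_0>0$.

Now let $a=0$ and consider (15). The criterion is $o_P(vN_u)$ at $J=N_u$, and at least $(u/2-o_P(1))vN_u$ for $J\le N_u/2$. So all cutoffs exceed $N_u/2$ with probability tending to one. Lemma 2 yields
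$$\mathrm{ISE}\ge\big(\tfrac12r(\sqrt u)\,u^{-1/(2\alpha+1)}-o_P(1)\big)\rho_n.$$
The constant tends to infinity as $u\to0$. Theorem 2 is proved.

For Corollary 1, note that (3) equals $w^{-2\alpha/(2\alpha+1)}\rho_n$ for the Benchmark, and that $2-\tau<\tau_m$ for the hot deck.

We turn to Theorem 3. The main step is to show that imputed counts look like complete-data counts from a random rough density. After Poissonization, an imputed count has the distribution of Thomas (1949). We approximate it by a Poisson mixture to any polynomial order.

**Lemma 3.** *Fix $w\in(0,1)$ and $\beta>0$. Put $\nu:=1/w-1$ and $s^2:=(1/w-w)\mu$. Let $N$ be Poisson$(w\mu)$, and given $N$ let $Y-N$ be Poisson$(\nu N)$. For large $\mu$ there is a centered variable $X=X_\mu$ such that the total variation distance between $Y$ and the mixture Poisson$(\mu+sX)$ is at most $\mu^{-\beta}$. Moreover $|X|\le2\log^2\mu$, and $X$ converges to $N(0,1)$, with all moments, as $\mu\to\infty$.*

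**Proof.** For complex $y$ and $z:=sy$,
$$\mathbb E(1+y)^Y=\exp\{w\mu[(1+y)e^{\nu y}-1]\}=\exp\{\mu y+z^2/2+R(z)\}.$$
Here $R$ is entire, and $|R(z)|\le B|z|^3\mu^{-1/2}$ for $|z|\le\mu^{1/6}$. Write $e^{R(z)}=\sum_kc_kz^k$. Then $c_0=1$, $c_1=c_2=0$, and Cauchy's estimate gives $|c_k|\le B\mu^{-k/6}$.

Let $\phi$ be the standard normal density and $H_k$ the monic Hermite polynomials. For a fixed integer $q$ put $\pi_\mu:=\phi\sum_{k\le q}c_kH_k$. Then
$$\int e^{zx}\pi_\mu(x)\,dx=e^{z^2/2}\sum_{k\le q}c_kz^k.$$
On $|x|\le\log^2\mu$ we have $\pi_\mu/\phi\to1$ uniformly. Restrict $\pi_\mu$ to this interval, normalize it, and shift it to have mean zero. This is the law of $X$. For $|z|\le B\log\mu$, these three operations change the last integral by less than any power of $1/\mu$.

Take $y=e^{it}-1$. The mixture has characteristic function $e^{\mu y}\mathbb Ee^{zX}$.

If $|t|\le\mu^{-1/2}\log\mu$, then $|z|\le B\log\mu$, $|e^{\mu y}|\le1$ and $|e^{z^2/2}|\le1$. So the two characteristic functions differ by at most $B(\mu^{-1/6}\log\mu)^{q+1}$.

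For the other $t\in[-\pi,\pi]$, both are at most $\exp\{-\mu(1-\cos t)/B\}$ in modulus, which is less than any power of $1/\mu$. For the mixture this follows from $\mu+sX\ge\mu/2$. For $Y$ it holds because $Y$ is compound Poisson with unit jumps at rate $w\mu e^{-\nu}$.

By Fourier inversion, corresponding point masses differ by at most $B(\mu^{-1/6}\log\mu)^{q+1}$. Both laws have exponentially small mass above $B\mu$. Sum over the remaining points and choose $q$ large. Lemma 3 is proved.

Number the $2M+1$ possible values of $(V,\Delta)$ so that cell $k\le M$ is $(t_k,1)$. Let $\mu_k$ be $n$ times the probability of cell $k$. Assumptions 1 and 4 give $\mu_k\ge n^\gamma/B$.

For counts $Y_k$ put $y_k:=(Y_k-\mu_k)/\sqrt{\mu_k}$. For a vector $u$ define
$$(\mathcal Lu)_j:=\frac1{n\sqrt{vJ_n}}\sum_{k=1}^M\frac{\varphi_j(t_k)\sqrt{\mu_k}}{S^C(t_k)}\,u_k,\qquad 0\le j\le J_n.$$
For $k\le M$ we have $\mu_k=nf(t_k)S^C(t_k)/M$. Hence the squared operator norm of $\mathcal L$ is at most $B/J_n$, and its squared Frobenius norm tends to 1.

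**Lemma 4.** *Let the pairs $(Y_k,u_k)$ be independent over the cells. For $k\le M$, let $y_k$ and $u_k$ be centered, with uniformly bounded moments of each order. Suppose that, uniformly in $k\le M$,*
$$\mathbb Eu_k^2\to\sigma^2,\qquad \mathbb E[\mathbb E(u_k\mid Y_k)-\varrho y_k]^2\to0.$$
*Let $g$ be a function of $Y=(Y_k)$ with $|g|\le B$. Then for each $\epsilon>0$,*
$$\big||\mathcal Lu|^2-\sigma^2\big|\le\epsilon\qquad\text{and}\qquad|\langle g,\mathcal L(u-\varrho y)\rangle|\le\epsilon,$$
*except with probability smaller than any power of $1/n$.*

**Proof.** We use the inequalities of Whittle (1960). For independent centered $u_k$ and $q\ge2$,
$$\Big\|\sum a_ku_k\Big\|_q\le B_q|a|\max_k\|u_k\|_q,\qquad \|u^\top Wu-\mathbb Eu^\top Wu\|_q\le B_q\|W\|_F\max_k\|u_k\|_{2q}^2.$$
For $W=\mathcal L^\top\mathcal L$ we have $\|W\|_F^2\le B/J_n$, and $J_n$ grows polynomially. Markov's inequality with large $q$ gives the first claim.

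The same argument, applied to $\mathbb E(u\mid Y)-\varrho y$, shows that its image under $\mathcal L$ is arbitrarily small with the stated probability.

Given $Y$, the coordinates of $u-\mathbb E(u\mid Y)$ are independent and centered. Apply the linear inequality conditionally and bound the maximum by a sum. This gives
$$\mathbb E|\langle g,\mathcal L(u-\mathbb E(u\mid Y))\rangle|^q\le B_qMJ_n^{-q/2}.$$
Take $q$ large. Lemma 4 is proved.

**Proof of Theorem 3(i).** Put $\omega:=\omega_\kappa(\tau)$, which we may assume positive. Let $g(Y):=(\hat\theta_j-\theta_j)_{j\le J_n}/\sqrt{vJ_n}$ be the normalized error of $\hat f$ at counts $Y$.

*Step 1: Poissonization.* Under $\mathbb P_{po}$, let the cells be independent. In each cell generate $N_k$, and then $m$ conditionally independent counts $Y_k^1,\dots,Y_k^m$, as in Lemma 3. Use the mean $\mu_k$ and the availability $w(\delta)$ of that cell.

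Condition on the total numbers of donors and of imputed values in each stratum and imputation. The donor counts are then multinomial, and the imputed counts are multinomial with probabilities proportional to the donor counts. This is exactly the conditional law under the hot deck.

In the real experiment there are four totals: available and missing in each stratum. They are multinomial, with point masses at most $Bn^{-3/2}$. They lie within $h\sqrt n$ of their means with probability at least $1-B/h^2$. On this set, Stirling's formula bounds each corresponding Poisson point mass below by $n^{-1/2}/B_h$.

Consequently, for any event $E$ about one completed sample and any event $E'$ about all $m$ of them,
$$\mathbb P(E)\le B/h^2+B_h\sqrt n\;\mathbb P_{po}\Big(E,\ \sum_kY_k^1=n\Big), \tag{16}$$
$$\mathbb P(E')\le B/h^2+B_hn^{m+1}\,\mathbb P_{po}(E'). \tag{17}$$

*Step 2: a random complete-data model.* Apply Lemma 3 in every cell, with $\beta$ large. We obtain independent intensities $\Lambda_k=\mu_k+\sqrt{\mu_k}\,x_k$ and conditionally independent Poisson$(\Lambda_k)$ counts $Y_k$. Call their joint law $\mathbb P_{mix}$. The law of $Y$ is within $1/n$, in total variation, of the $\mathbb P_{po}$-law of $Y^1$. For $k\le M$, $x_k$ converges to $N(0,\tau-1)$.

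Through the product-limit formulas, the cell probabilities $\Lambda_k/\sum_l\Lambda_l$ define a model with independent $T$ and $C$. Denote its density by $f_\Lambda$.

We have $\Lambda_k/\mu_k\to1$ uniformly. By Kolmogorov's inequality, the subdistribution functions of the new model differ from $F_\delta$ by $O_P(n^{-1/2})$. Hence (6) gives, uniformly in $k\le M$,
$$f_\Lambda(t_k)=f(t_k)+\frac{M\sqrt{\mu_k}\,x_k}{nS^C(t_k)}+O_P(n^{-1/2}).$$
Thus the new model belongs to $\mathcal M(2D)$ with probability tending to one, and its value of $d$ is $d+o_P(1)$. The normalized coefficient vector of $f_\Lambda-f$ is $\mathcal Lx+o_P(1)$.

Given $\Lambda$, the event $\sum_kY_k=n$ has probability at most $n^{-1/2}$. On that event, $Y$ is distributed as the counts of a complete sample from the new model. Therefore $\kappa$-safety implies, for every $\epsilon>0$,
$$\mathbb P_{mix}\Big(\sum_kY_k=n,\ |g-\mathcal Lx|^2>\kappa+\epsilon\Big)=o(n^{-1/2}). \tag{18}$$

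*Step 3: two regressions.* Let $k\le M$. By the local limit theorem for the Poisson law, $\sqrt{\mu_k}$ times the conditional point mass of $Y_k$ given $x_k$ is bounded. It converges locally uniformly to the $N(x_k,1)$ density at $y_k$. Bayes' formula and the bounded fourth moments then give
$$\mathbb E_{mix}(x_k\mid Y_k)-\varrho y_k\to0\ \text{ in }L_2,\qquad \varrho:=1-1/\tau. \tag{19}$$

Under $\mathbb P_{po}$, the variable $y_k^0:=(N_k/w-\mu_k)/\sqrt{\mu_k}$ converges to $N(0,1/w)$. Given $N_k$, each $y_k^i$ has mean $y^0_k$ and local limit $N(y_k^0,1-w)$. The same argument applies after discarding the exponentially unlikely event $N_k<w\mu_k/2$. It gives $\mathbb E_{po}(y_k^0\mid Y^i_k)-y_k^i/(w\tau)\to0$ in $L_2$. With $\bar y:=m^{-1}\sum_iy^i$, it follows that
$$\mathbb E_{po}(\bar y_k\mid Y_k^i)-(\tau_m/\tau)\,y_k^i\to0\ \text{ in }L_2,\qquad \mathbb E_{po}\bar y_k^2=\tau_m. \tag{20}$$
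These limits are uniform in $k$, because the laws depend only on $\mu_k\ge n^\gamma/B$.

*Step 4: the estimator must follow the noise.* Put $B_0:=\sqrt\kappa+\sqrt{\tau-1}+1$. Apply Lemma 4 under $\mathbb P_{mix}$ to the function $gI(|g|\le B_0)$, once with $u=x$, using (19), and once with $u=y$.

Combine this with (18) for small $\epsilon$. On $\{\sum_kY_k=n\}$, outside an event of probability $o(n^{-1/2})$, we have $|g|\le B_0$ and
$$|g-\varrho\mathcal Ly|^2=|g-\mathcal Lx|^2-|\mathcal Lx|^2+\varrho^2|\mathcal Ly|^2+2\langle g,\mathcal L(x-\varrho y)\rangle\le\kappa-\varrho+B\epsilon.$$
Here we used $\tau-1-\varrho^2\tau=\varrho$. The Cauchy–Schwarz inequality now gives
$$\langle g,\mathcal Ly\rangle\ge\varrho\tau-\sqrt{\tau(\kappa-\varrho)}-B\sqrt\epsilon=\tau\omega-B\sqrt\epsilon.$$
This inequality and the bound $|g|\le B_0$ involve the counts only. So the total variation bound of Step 2 and (16) transfer them to the real experiment, on letting $n\to\infty$ and then $h\to\infty$. Writing $g_i:=g(Y^i)$, we obtain $\mathbb P(|g_i|\le B_0)\to1$ and
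$$\langle g_i,\mathcal Ly^i\rangle\ge\tau\omega-o_P(1).$$

*Step 5: averaging.* Apply Lemma 4 under $\mathbb P_{po}$ with $Y=Y^i$ and $u=\bar y$, using (20). Transfer the result by (17). In the real experiment, $|\mathcal L\bar y|^2=\tau_m+o_P(1)$ and
$$\langle g_i,\mathcal L\bar y\rangle=(\tau_m/\tau)\langle g_i,\mathcal Ly^i\rangle+o_P(1)\ge\tau_m\omega-o_P(1).$$
Average over $i$ and apply the Cauchy–Schwarz inequality. This gives $|m^{-1}\sum_ig_i|^2\ge\tau_m\omega^2-o_P(1)$, which is (5).

**Proof of Theorem 3(ii).** Put $t:=b(J_0)/(vJ_n)$ and $\hat\omega:=\omega_\kappa(\hat s)$. On complete data, Lemma 1 gives $\hat s=(1+t)(1+o_P(1))$ and
$$\frac{\ell_n(\hat f)}{vJ_n}=\hat\omega^2+(1-\hat\omega)^2t+(1-\hat\omega)\,O_P\big(\sqrt{t/J_n}\big)+o_P(1).$$
The function $(1-\omega_\kappa(s))^2s$ is bounded. So the third term is $o_P(1)$, and $t$ may be replaced by $\hat s-1$ in the second. Direct calculation gives
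$$\omega_\kappa^2(s)+(1-\omega_\kappa(s))^2(s-1)=\min(s-1,\kappa).$$
This proves $\kappa$-safety.

After imputation, along a Sobolev sequence, $\sum_{j>J_0}\theta_j^2=o(vJ_n)$. Hence $\hat s\to\tau$ in probability in each completed sample. The stated ISE follows from (7). Theorem 3 is proved.

**Proof of Corollary 2.** The negative part follows from (5) and Assumption 3. If $\kappa>\tau-1$, then $c=\kappa+1>\tau$, and Theorem 1 gives rate optimality. On complete data, (14) applies with $a=\kappa$ and $\min\Phi\le\Phi(J_n)=\kappa vJ_n$. This gives $\kappa$-safety.

**Proof of Corollary 3.** Safety was used only to obtain (18), that is, only at the densities $f_\Lambda$. Since $|\mathcal Lx|^2\to\tau-1$ in probability and $f$ is Sobolev, the squared coefficients of $f_\Lambda$ over $J_0<j\le J_n$ sum to at most $(\tau-1+o_P(1))vJ_n$.

Take $h_j=1$ for $j\le J_0$ and $h_j=\varrho$ otherwise. The oracle risk at $f_\Lambda$ is then at most
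$$\big[\varrho^2+(1-\varrho)^2(\tau-1)+o_P(1)\big]vJ_n=(\varrho+o_P(1))\,vJ_n.$$
So (18) holds with $\varrho$ in place of $\kappa$. Steps 3–5 then apply with $\omega=\varrho=1-1/\tau$, which proves the corollary.

## 4. Conclusion

Hot deck imputation affects adaptive estimation in two ways. It adds variance, which multiple imputation removes. It also makes noise look like signal, which multiple imputation does not correct. The E-estimator keeps the optimal rate while fewer than $(3-\sqrt5)/2$, about 38%, of the uncensored lifetimes are missing. On the grids considered, an estimator can tolerate more only if it is allowed to be worse than no smoothing on some complete data. The critical factor is $1/w-w$. Imputed records should therefore be flagged when data are released for nonparametric analysis.

Several questions remain open:

1. The upper bounds are proved in probability, and their analogues for the mean ISE need additional tail bounds.
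2. The worst-case constant for $c_{TH}>0$ is unknown.
3. Theorem 3 does not cover grids with a logarithmic number of observations per cell.
4. Assumption 2 excludes schemes that choose donors by their lifetimes or by covariates related to them.
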